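\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NP}{\mathcal{NP}}
\newcommand{\BPP}{\mathcal{BPP}}

\begin{document}

\title{Hardness of Approximation for Multi-Antennae Largest Weight Data Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile client with $\delta$ antennae downloads data items from $m$ broadcast channels, and an antenna loses one time slot whenever it changes channel. The $\delta$-antennae largest weight data retrieval ($\delta$ALWDR) problem asks for a schedule that downloads distinct items of maximum total weight. Guo, Shen and Zhu approximate it within $1-\frac1e-\epsilon$. We show that, unless $\NP\subseteq\BPP$, no polynomial-time algorithm attains ratio $\frac{12}{13}$ for $\delta=1$, or ratio $\frac{19}{20}$ for any fixed $\delta$. Both bounds hold for unit weights, $101\delta$ channels, and segments of constant length in which no item is repeated.

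We then ask how far the polynomial-time case, where every item is broadcast once, can be extended. Let $B$ be the number of time slots containing a repeated item, and let $\delta$ be part of the input. We prove that $\delta$ALWDR is strongly $\NP$-hard already for $B\le1$, that it has a polynomial-time approximation scheme for $B\le2$, and that it has none for $B\le3$ unless $\mathcal P=\NP$. In particular, the exact algorithm with runtime $2^B$ times a polynomial stated by Guo, Shen and Zhu cannot exist for unbounded $\delta$ unless $\mathcal P=\NP$.
\end{abstract}

\section{Introduction}

In wireless data broadcast, a base station sends public data over parallel channels according to a known program, and each client picks out the items it needs. An antenna hears one channel at a time and needs time to retune. A client with a deadline must therefore plan which copy of which item each antenna will receive.

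Work on this planning problem has mainly produced algorithms. Much less is known about the room that is left for better ones. This paper gives limits on the approximation ratio, and on the amount of repetition that exact algorithms and approximation schemes can handle.

\subsection{Problem Statement}

There are $n$ weighted data items, $m$ channels and $T$ time slots. In each slot, a channel carries at most one item. A \textbf{cell} is a pair (channel, slot) that carries an item. Two cells \textbf{conflict} if they lie on different channels and in equal or adjacent slots. A set of cells is \textbf{feasible} if it can be split into $\delta$ conflict-free sets, one for each antenna. A \textbf{schedule} is a feasible set whose cells carry distinct items. The $\delta$ALWDR problem is to find a schedule of maximum weight. Requiring distinct items loses nothing, since subsets of feasible sets are feasible.

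For a set $Y$ of cells and $0\le t\le T$, let $\ell_t(Y)$ be the number of channels on which $Y$ has a cell in slot $t$ or slot $t+1$. The following observation is proved in the appendix.

\begin{prop}\label{prop:load}
$Y$ is feasible if and only if $\ell_t(Y)\le\delta$ for every $t$.
\end{prop}

We use the terminology of \cite{GSZ}. A slot is \textbf{vacant} if it has no cell. In the $\gamma$-separated problem $\delta$A$\gamma$LWDR, vacant slots divide time into \textbf{segments} of at most $\gamma$ slots. The \textbf{occurrence assumption} says that no item appears twice in one segment. An item is \textbf{repeated} if at least two cells carry it, and $B$ is the number of slots containing a repeated item.

\subsection{Related Works}

For one antenna, Lu, Shi, Wu and Fu proved $\NP$-hardness and obtained the ratios $\frac12$ and $1-\frac1e-\epsilon$ \cite{Lu12,Lu14}. Guo, Shen and Zhu \cite{GSZ} gave ratio $1-\frac1e$ for $\delta$A$\gamma$LWDR and $1-\frac1e-\epsilon$ for $\delta$ALWDR, for all $\delta$. They solved the case $B=0$ in polynomial time. They also stated an exact algorithm with runtime $O(2^Bm^7T^{3.5}L)$, where $L$ is the input length.

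On the negative side, \cite{GSZ} reduces 3-dimensional matching (3DM) to the case $\gamma=2$, $\delta=1$. Combined with Petrank's gap version of 3DM \cite{Petrank}, this excludes a polynomial-time approximation scheme (PTAS) unless $\mathcal P=\NP$. Explicit bounds for 3DM, such as $\frac{94}{95}$ \cite{CC}, are close to 1. The reduction weakens them further, because an unmatched segment can still supply one item. We know of no published explicit bound for $\delta$ALWDR.

The problem resembles maximum coverage, for which $1-\frac1e$ is optimal unless $\mathcal P=\NP$ \cite{Feige}. However, the obvious reduction, which broadcasts each set on its own channel, does not transfer that bound. An antenna can leave one set partway and continue with another at the cost of a single item. A lower bound has to control all such mixtures.

Our reduction starts from Chan's theorem on pairwise independent subgroups \cite{Chan}. Building a sparse instance at random and taking a union bound over its solutions is a standard route to hardness; see Trevisan \cite{Trevisan}. Gowers norms were brought to hardness of approximation by Samorodnitsky and Trevisan \cite{ST}. Our PTAS uses the Steinitz lemma in the way that Eisenbrand and Weismantel \cite{EW} use it for integer programs.

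\subsection{Our Technique and Main Results}

The first result bounds the achievable ratio, even in the restricted setting where \cite{GSZ} obtains $1-\frac1e$.

\begin{thm}\label{thm:ratio}
Unless $\NP\subseteq\BPP$, no randomized polynomial-time algorithm for $\delta$ALWDR has expected ratio at least
\begin{enumerate}
\item[(a)] $\frac{12}{13}$ for $\delta=1$;
\item[(b)] $\frac{19}{20}$ for any fixed $\delta\ge1$.
\end{enumerate}
This holds for $\delta$A$\gamma$LWDR with $\gamma=10^4$ under the occurrence assumption, with unit weights, $m=101\delta$, and every item broadcast exactly $101$ times.
\end{thm}

In the reduction, the values of a variable become parallel channels, and each channel broadcasts its items in random order. A good assignment gives a schedule that never switches inside a segment. If there is no good assignment, we show that any fixed large feasible set is exponentially unlikely to carry distinct items. A large feasible set also has few switches, so there are few such sets, and a union bound excludes them all.

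The main obstacle is that a schedule describes only a partial assignment. Its idle slots may be correlated with the constraints, and Chan's theorem concerns total assignments only. We overcome this by using constraints of very large arity, indexed by a vector space, and creating items only along lines of that space. A Gowers norm then controls the effect of the idle slots.

The second result classifies the problem by $B$.

\begin{thm}\label{thm:B}
Let $\delta$ be part of the input.
\begin{enumerate}
\item[(a)] $\delta$ALWDR is $\NP$-hard for $B\le1$, even if all weights are $3$ or $4$ and each item appears at most three times.
\item[(b)] $\delta$ALWDR has a PTAS for $B\le2$.
\item[(c)] Unless $\mathcal P=\NP$, it has no PTAS for $B\le3$, even with $T=3$ and unit weights.
\end{enumerate}
\end{thm}

By (a), the exact $O(2^Bm^7T^{3.5}L)$ algorithm stated in \cite{GSZ} would imply $\mathcal P=\NP$. Our reduction uses many antennae, so it does not exclude such an algorithm for fixed $\delta$.

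Section II constructs the random broadcast program, and Section III proves Theorem \ref{thm:ratio}. Section IV proves the two hardness statements of Theorem \ref{thm:B}, and Section V gives the PTAS. Section VI concludes.

\section{A Random Broadcast Program for $\delta$A$\gamma$LWDR}

This section first states the constraint satisfaction problem from which we reduce. It then builds the broadcast program and shows that a good assignment gives a good schedule. In Sections II and III,
\[
q=101,\qquad \F=\F_q,\qquad \gamma=10^4,\qquad \xi=10^{-4}.
\]

\subsection{The Constraint Satisfaction Problem}

Let $G$ be a finite abelian group, $k\ge3$, and $\mathcal A$ a proper subgroup of $G^k$. An instance of Max-$\mathcal A$ consists of disjoint sets of variables $V_1,\dots,V_k$ and a multiset of constraints $(\mathbf v,\mathbf b)$, where $\mathbf v\in V_1\times\dots\times V_k$ and $\mathbf b\in G^k$. An assignment $f$ of elements of $G$ to the variables satisfies $(\mathbf v,\mathbf b)$ if $f(\mathbf v)-\mathbf b\in\mathcal A$. This is the $k$-partite, or $k$-player game, form of the problem.

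\begin{thm}[Chan \cite{Chan}]\label{thm:chan}
Suppose that any two coordinates of a uniformly random element of $\mathcal A$ are independent and uniform on $G$. For every constant $\eta>0$, it is $\NP$-hard to distinguish between
\begin{itemize}
\item yes-instances, where some assignment satisfies at least a $1-\eta$ fraction of the constraints, and
\item no-instances, where every assignment satisfies at most a $|\mathcal A|/|G|^k+\eta$ fraction.
\end{itemize}
\end{thm}

We take $G=\F$ and $k=q^d$, index the coordinates by the points $x\in\F^d$, and let $\mathcal A$ be the group of affine functions $\F^d\to\F$. A random affine function has independent uniform values at any two distinct points, so the theorem applies. Let $J=q^k/|\mathcal A|$ be the number of cosets of $\mathcal A$. The constants $d$ and $\eta\le10^{-4}$ are fixed in Lemma \ref{lem:avg}.

We replace every constraint $(\mathbf v,\mathbf b)$ by the $|\mathcal A|$ constraints $(\mathbf v,\mathbf b+A)$ with $A\in\mathcal A$. This does not change the fraction satisfied by any assignment. Call the resulting instance $\Phi$, and let $V$ be the set of variables that occur in it.

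\begin{lem}\label{lem:uniform}
Fix an assignment $f$, and let $U=f(\mathbf v)-\mathbf b$ for a uniformly random constraint of $\Phi$. Given its coset of $\mathcal A$, the vector $U$ is uniform on that coset. If $\Phi$ is a no-instance, then $U$ is within total variation distance $J\eta$ of the uniform distribution on $\F^k$.
\end{lem}

\begin{IEEEproof}
The first statement follows from the replacement above. For $\mathbf c\in\F^k$, subtract $c_x$ from the value of every variable in $V_x$. The new assignment satisfies the constraint exactly when $U\in\mathbf c+\mathcal A$. In a no-instance, each of the $J$ cosets therefore has probability at most $1/J+\eta$. With the first statement, this gives the second.
\end{IEEEproof}

\subsection{Construction of the Broadcast Program}

A \textbf{literal} is a pair $(v,a)\in V\times\F$. It is true under $f$ if $f(v)=a$. For each constraint $(\mathbf v,\mathbf b)$ and all $x,h\in\F^d$ with $h\ne0$, we form a \textbf{clause} with the $q$ literals
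\[
(v_{x+ih},\,b_{x+ih}),\qquad i=0,\dots,q-1.
\]
The variables of a clause are distinct, since they belong to different sets $V_x$. Let $\mathcal C$ be the multiset of all clauses.

Adding a constant function to every $\mathbf b$ permutes the constraints. So the number of clauses containing $(v,a)$ does not depend on $a$; call it $D_v$. Counting the literals of all clauses gives $\sum_vD_v=|\mathcal C|$. In particular $|V|\le|\mathcal C|$. Algorithm \ref{alg:program} gives the construction.

\begin{algorithm}[H]
\textbf{Input:} The instance $\Phi$ and the number of antennae $\delta$.

\textbf{Output:} An instance of $\delta$A$\gamma$LWDR.
\begin{enumerate}
\item Let $R$ be the least multiple of $\delta\gamma$ with $R\ge|\mathcal C|$ and $q\ln(R^2+1)\le\xi R$.
\item For each clause, create $R$ items of weight 1, each having the literals of that clause. Put $n=R|\mathcal C|$ and $n_v=RD_v$.
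\item For each variable $v$, form an array with $q$ rows and $n_v$ columns. Row $(v,a)$ lists the $n_v$ items having the literal $(v,a)$ in a uniformly random order, independently of all other rows.
\item Cut each array into \emph{blocks} of $\gamma$ consecutive columns. Divide the blocks of each array into groups of $\delta$.
\item Broadcast each group as one segment, with its $\delta q$ rows on $\delta q$ different channels. Separate consecutive segments by a vacant slot.
\end{enumerate}
\caption{Construction of the broadcast program.}\label{alg:program}
\end{algorithm}

The construction takes polynomial time. The arrays have $\sum_vn_v=n$ columns in total. Each item appears in exactly $q$ arrays, once in each. Thus the instance meets all the restrictions in Theorem \ref{thm:ratio}. The positions of the cells, and hence the family of feasible sets, do not depend on the random orders.

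\begin{lem}\label{lem:yes}
If $\Phi$ is a yes-instance, then for every choice of the orders there is a schedule of weight at least $0.99n$.
\end{lem}

\begin{IEEEproof}
Let $f$ satisfy at least a $1-\eta$ fraction of the constraints. Take all cells in the rows $(v,f(v))$. In each segment they occupy $\delta$ channels, so they form a feasible set. They carry every item that has a true literal.

Condition on a random constraint being satisfied. By Lemma \ref{lem:uniform}, $U$ is then a uniformly random affine function. For $h\neq0$, the map $i\mapsto U(x+ih)$ is a uniformly random affine function on $\F$. The clause has no true literal exactly when this map is a nonzero constant, which has probability $(q-1)/q^2<0.0099$. Keeping one cell per item gives a schedule of weight at least $(1-\eta)\cdot0.9901n\ge0.99n$.
\end{IEEEproof}

\section{Inapproximability of $\delta$A$\gamma$LWDR under the Occurrence Assumption}

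This section shows that a no-instance is unlikely to yield a schedule of weight at least $(1-r)n$. We use $r=0.087$ for one antenna and $r=0.06$ for general $\delta$. We first bound the probability for one feasible set, and then count the feasible sets.

\subsection{An Inequality for Partial Assignments}

Put $y=\frac{q-1}{qr}>1$ and $\Lambda=e^{r-1}/r$. For $p_0,\dots,p_{q-1}\in[0,1]$, define
\begin{equation}\label{eq:M}
M(p_0,\dots,p_{q-1})=\prod_i(1-p_i)+y\sum_jp_j\prod_{i\ne j}(1-p_i).
\end{equation}
For independent events with probabilities $p_i$, this is the probability that none occurs plus $y$ times the probability that exactly one occurs.

\begin{prop}\label{prop:M}
If $0\le p_i\le1/q$ for all $i$, then $M(p_0,\dots,p_{q-1})\le\Lambda$.
\end{prop}

\begin{IEEEproof}
Let $s=\sum_ip_i$. Since $y/(1-p_j)\le1/r$ and $r+s\le e^{r+s-1}$,
\[
M=\prod_i(1-p_i)\Big(1+\sum_j\frac{y\,p_j}{1-p_j}\Big)\le e^{-s}\,\frac{r+s}{r}\le\Lambda .
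\]
\end{IEEEproof}

A \textbf{fractional partial assignment} is a function $p\ge0$ on the literals with $s_v:=\sum_ap(v,a)\le1$ for every $v$. For a clause $C$, let $M_C(p)$ be the value of $M$ at the $p$-values of its literals. These values may be far above $1/q$. The next lemma shows that, in a no-instance, Proposition \ref{prop:M} still nearly holds on average.

We use the Gowers norm of a function $\varphi:\F^d\to\mathbb R$, defined by
\[
\|\varphi\|_{U^t}^{2^t}=\E_{x,h_1,\dots,h_t}\prod_{\omega\in\{0,1\}^t}\varphi(x+\omega_1h_1+\dots+\omega_th_t),
\]
where $x,h_1,\dots,h_t$ are independent and uniform in $\F^d$. As $q$ is prime, the generalized von Neumann inequality \cite{Gowers}, \cite[Ch.~11]{TV} states that for all $\psi_0,\dots,\psi_{q-1}:\F^d\to[-1,1]$,
\begin{equation}\label{eq:gvn}
\Big|\E_{x,h}\prod_{i=0}^{q-1}\psi_i(x+ih)\Big|\le\min_i\|\psi_i\|_{U^{q-1}}.
\end{equation}

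\begin{lem}\label{lem:avg}
The constants $d$ and $\eta$ can be chosen so that, for both values of $r$, every no-instance and every fractional partial assignment $p$,
\[
\frac1{|\mathcal C|}\sum_{C\in\mathcal C}M_C(p)\le e^{\xi}\Lambda .
\]
\end{lem}

\begin{IEEEproof}
For a constraint $(\mathbf v,\mathbf b)$, define three functions on $\F^d$:
\[
P(x)=p(v_x,b_x),\qquad \pi(x)=s_{v_x}/q,\qquad \varphi=P-\pi .
\]
Then $0\le P\le1$, $0\le\pi\le1/q$ and $|\varphi|\le1$. We first show that $\varphi$ has small Gowers norm on average over the constraints.

Draw a total assignment $f$, independently for each variable, with
\[
\Pr[f(v)=a]=p(v,a)+\frac{1-s_v}{q}.
\]
Then $\varphi(x)=\Pr[f(v_x)=b_x]-1/q$. The variables of a constraint are distinct. So for every nonempty $S\subseteq\F^d$,
\[
\E_{(\mathbf v,\mathbf b)}\prod_{x\in S}\varphi(x)
=\E_f\,\E_{(\mathbf v,\mathbf b)}\prod_{x\in S}\Big(\mathbf 1[f(v_x)-b_x=0]-\frac1q\Big).
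\]
The last product lies in $[-1,1]$, and its mean would be zero if $f(\mathbf v)-\mathbf b$ were uniform. By Lemma \ref{lem:uniform}, the displayed expectation is at most $2J\eta$ in absolute value.

In the definition of the $U^{q-1}$ norm, any two of the $2^{q-1}$ points coincide with probability $q^{-d}$. Hence the points are all distinct except with probability at most $4^qq^{-d}$. Jensen's inequality now gives
\begin{equation}\label{eq:theta}
\E_{(\mathbf v,\mathbf b)}\|\varphi\|_{U^{q-1}}\le\theta:=\big(2J\eta+4^qq^{-d}\big)^{1/2^{q-1}}.
\end{equation}

Next, fix a constraint and evaluate (\ref{eq:M}) at $p_i=P(x+ih)$, where $x$ and $h$ are uniform and $h=0$ is allowed. In each of the $q+1$ products, replace $P$ by $\pi$ one factor at a time. A single replacement changes the product by
\[
\pm\varphi(x+ih)\prod_{j\ne i}\psi_j(x+jh),\qquad \psi_j\in\{P,\,1-P,\,\pi,\,1-\pi\}.
\]
By (\ref{eq:gvn}), the mean of this change is at most $\|\varphi\|_{U^{q-1}}$ in absolute value. After all replacements, Proposition \ref{prop:M} applies for every $x$ and $h$. Therefore
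\[
\E_{x,h}\,M\big(P(x),P(x+h),\dots,P(x+(q-1)h)\big)\le\Lambda+q(1+qy)\|\varphi\|_{U^{q-1}}.
\]

Average over the constraints, use (\ref{eq:theta}), and discard the nonnegative terms with $h=0$. This yields
\[
\frac1{|\mathcal C|}\sum_{C}M_C(p)\le\frac{\Lambda+q(1+qy)\theta}{1-q^{-d}} .
\]
The right side is at most $e^\xi\Lambda$ if we first take $d$ large enough, which fixes $J$, and then take $\eta$ small enough.
\end{IEEEproof}

\subsection{The Probability That a Feasible Set Is a Schedule}

\begin{lem}\label{lem:prob}
Let $\Phi$ be a no-instance, and let $Y$ be a fixed feasible set with $|Y|\ge(1-r)n$. The probability that $Y$ is a schedule is at most $e^{-I(r)n}$, where
\[
I(r)=0.99(1-r)-r\ln\frac1r-2\xi .
\]
In particular, $I(0.087)>0.691$ and $I(0.06)>0.761$.
\end{lem}

\begin{IEEEproof}
Let $p(v,a)$ be the fraction of the cells of row $(v,a)$ that belong to $Y$. The array of $v$ is broadcast in $n_v/\delta$ slots, and $Y$ has at most $\delta$ cells in each slot. So $s_v\le1$, and $p$ is a fractional partial assignment.

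The items carried by $Y$ in row $(v,a)$ form a uniformly random subset of size $p(v,a)n_v$ of the items of that row. These subsets are independent across rows.

Consider a second experiment, in which each row $(v,a)$ selects each of its items independently with probability $p(v,a)$. Let $\mathcal E$ be the event that every row selects exactly $p(v,a)n_v$ items. Conditioned on $\mathcal E$, the two experiments have the same distribution. When the mean of a binomial variable is an integer, it is a most likely value. Hence, using $|V|\le|\mathcal C|$, $n\le R^2$ and the choice of $R$,
\[
\Pr[\mathcal E]\ge(n+1)^{-q|V|}\ge e^{-\xi n}.
\]

Let $Z_u$ be the number of rows that select item $u$ in the second experiment, and put
\[
W=\prod_u\big(\mathbf 1[Z_u=0]+y\,\mathbf 1[Z_u=1]\big).
\]
The variables $Z_u$ are independent. The inequality of arithmetic and geometric means and Lemma \ref{lem:avg} give
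\[
\E W=\prod_{C\in\mathcal C}M_C(p)^R\le(e^\xi\Lambda)^n .
\]
If $\mathcal E$ holds and no item is selected twice, then $W=y^{|Y|}\ge y^{(1-r)n}$. By Markov's inequality,
\[
\Pr[Y\text{ is a schedule}]\le\frac{\E W}{y^{(1-r)n}\Pr[\mathcal E]}\le\big(e^{2\xi}\Lambda\,y^{-(1-r)}\big)^n .
\]
Finally,
\[
\ln\Lambda-(1-r)\ln y=r\ln\frac1r-(1-r)\Big(1-\ln\frac q{q-1}\Big),
\]
and $\ln\frac{q}{q-1}<0.01$. The two numerical bounds follow from $\ln(1/0.087)<2.442$ and $\ln(1/0.06)<2.814$.
\end{IEEEproof}

\subsection{Counting Feasible Sets for One Antenna}

\begin{lem}\label{lem:count1}
For $\delta=1$, at most $e^{0.690n}$ feasible sets have size at least $0.913n$.
\end{lem}

\begin{IEEEproof}
Within a segment, a feasible set is described by a word of length $\gamma$ over the $q$ channels and an idle symbol, in which two different channels are never adjacent. Give such a word the weight $920^{-z}$, where $z$ is its number of idle symbols.

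Let $\alpha_t$ and $\beta_t$ be the total weights of the words of length $t$ that end in the idle symbol and in a channel, respectively. With $\alpha_0=1$ and $\beta_0=0$,
\[
\alpha_{t+1}=\frac{\alpha_t+\beta_t}{920},\qquad \beta_{t+1}=101\alpha_t+\beta_t .
\]
Consequently
\[
92\alpha_{t+1}+\beta_{t+1}=101.1\alpha_t+1.1\beta_t\le1.1\,(92\alpha_t+\beta_t),
\]
and so $\alpha_\gamma+\beta_\gamma\le92\cdot1.1^\gamma$.

There are $n/\gamma$ segments. A feasible set of size at least $0.913n$ has at most $0.087n$ idle symbols in total. The number of such sets is therefore at most
\[
920^{0.087n}\,(92\cdot1.1^\gamma)^{n/\gamma}\le\exp\big((0.5938+0.0954+0.0005)n\big)\le e^{0.690n},
\]
where we used $\ln920<6.825$, $\ln1.1<0.0954$ and $\ln92<5$.
\end{IEEEproof}

\subsection{Extension to General $\delta$}

With several antennae, an antenna may also move between the blocks of a segment. We use a coarser count that does not depend on $\delta$. A \textbf{run} of a set of cells is a maximal subset lying in consecutive slots of one channel.

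\begin{lem}\label{lem:count2}
For every $\delta$, at most $e^{0.736n}$ feasible sets have size at least $0.94n$.
\end{lem}

\begin{IEEEproof}
Split such a set $Y$ into $\delta$ conflict-free parts. Successive runs of one part are separated by a slot that this part does not use. So within one segment, the number of cells plus the number of runs of a part is at most $\gamma+1$.

There are $n/(\delta\gamma)$ segments, and merging the parts cannot increase the number of runs. Thus $Y$ has at most $(1+1/\gamma)n-|Y|\le\rho n$ runs, where $\rho=0.0601$.

A set with $j$ runs is determined by their first cells and their lengths. There are at most $\binom{qn}{j}$ choices of first cells. The lengths are $j$ positive integers with sum at most $n$, so there are $\binom nj$ choices for them. Using $\sum_{j\le t}\binom Nj\le(eN/t)^t$ for $0<t\le N$, the number of sets is at most
\[
(eq/\rho)^{\rho n}(e/\rho)^{\rho n}=\exp\big(\rho\,(2+\ln q+2\ln(1/\rho))\,n\big)\le e^{0.736n},
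\]
since $\ln101<4.616$ and $\ln(1/\rho)<2.812$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ratio}]
Take $r=0.087$ for (a) and $r=0.06$ for (b), and run Algorithm \ref{alg:program}.

If $\Phi$ is a no-instance, combine Lemma \ref{lem:prob} with Lemma \ref{lem:count1} or Lemma \ref{lem:count2}. By the union bound, a schedule of weight at least $(1-r)n$ exists with probability at most $e^{-0.001n}\le e^{-10}$.

If $\Phi$ is a yes-instance, the optimum is at least $0.99n$ by Lemma \ref{lem:yes}. Since
\[
\tfrac{12}{13}\cdot0.99>0.9138\qquad\text{and}\qquad\tfrac{19}{20}\cdot0.99=0.9405,
\]
an algorithm with the stated ratio returns expected weight at least $(1-r+0.0005)n$. The weight never exceeds $n$, so it is at least $(1-r)n$ with probability at least $0.0005$.

A constant number of repetitions therefore distinguishes the two cases of Theorem \ref{thm:chan} with error below $\frac13$. This gives $\NP\subseteq\BPP$.
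\end{IEEEproof}

\section{Hardness of $\delta$ALWDR with Few Slots of Repeated Items}

In this section we prove parts (a) and (c) of Theorem \ref{thm:B}. An instance of 3DM has elements $x_1,\dots,x_N$, $y_1,\dots,y_N$, $z_1,\dots,z_N$ and a set of triples $(x_i,y_j,z_k)$. A perfect matching is a set of $N$ disjoint triples. Deciding whether one exists is $\NP$-complete, even if each element lies in at most three triples \cite{GJ}.

\subsection{$\NP$-Hardness for One Slot}

Only the elements $y_j$ will be represented by repeated items. The other two coordinates of a triple are encoded by the times at which its channel starts and stops broadcasting. Let $\delta=N$ and $T=2N+5$. The construction is as follows.
\begin{enumerate}
\item For each $x_i$, a channel $a_i$ has cells in slots $1,\dots,i$.
\item For each $z_k$, a channel $b_k$ has cells in slots $T+1-k,\dots,T$.
\item For each triple $e=(x_i,y_j,z_k)$, a channel $c_e$ has cells in slots $i+2,\dots,T-1-k$. In the middle slot $N+3$, it carries the item $y_j$.
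\item Every other cell carries an item of its own.
\end{enumerate}

The last cell of each $a_i$ and each $c_e$ is called \emph{closing}. The first cell of each $c_e$ and each $b_k$ is called \emph{opening}. None of these cells is in the middle slot. Their items have weight 4, and all other items have weight 3. Only the middle slot can contain a repeated item, so Theorem \ref{thm:B}(a) follows from the next lemma.

\begin{lem}
There is a schedule of weight at least $N(3T-2)$ if and only if there is a perfect matching.
\end{lem}

\begin{IEEEproof}
Given a perfect matching, assign one antenna to each of its triples $e=(x_i,y_j,z_k)$. This antenna takes all cells of $a_i$, $c_e$ and $b_k$, and switches in slots $i+1$ and $T-k$. It collects weight $3(T-2)+4=3T-2$. No item is taken twice.

Conversely, split a schedule into $N$ conflict-free sets, and let $S$ be one of them. Call a slot idle if $S$ has no cell in it, and let $\lambda$ be the number of idle slots. No channel has cells in both slot 1 and slot $N+2$, so one of the slots $1,\dots,N+2$ is idle. Likewise, one of the slots $N+4,\dots,T$ is idle. Thus $\lambda\ge2$.

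Each closing cell of $S$ is followed by an idle slot, and each opening cell of $S$ is preceded by one. So $S$ has at most $2\lambda$ cells of weight 4, and
\[
w(S)\le3(T-\lambda)+2\lambda=3T-\lambda\le3T-2 .
\]
If the schedule has weight at least $N(3T-2)$, equality holds for every $S$. Then $S$ has exactly two idle slots, and each lies between a closing cell and an opening cell of $S$.

The first idle slot is at most $N+2$, so the cell before it is the last cell of some $a_i$. The opening cell after it lies in slot $i+2$, and hence on a channel $c_e$ with $e=(x_i,y_j,z_k)$ for some $j$ and $k$. The set $S$ stays on $c_e$ until its second idle slot, so it contains the item $y_j$. The cell before the second idle slot is the closing cell of $c_e$, in slot $T-1-k$. The next opening cell is then in slot $T+1-k$, so it is the first cell of $b_k$.

The $N$ sets carry disjoint sets of items. Their triples therefore differ in $i$, in $j$ and in $k$, and form a perfect matching.
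\end{IEEEproof}

In one place, \cite{GSZ} defines $B$ by counting only slots with an item that recurs in a later slot. Under that definition, the instance above has $B=0$.

\subsection{Hardness of Approximation for Three Slots}

\begin{IEEEproof}[Proof of Theorem \ref{thm:B}(c)]
By \cite{Petrank}, there is $\epsilon_0>0$ for which it is $\NP$-hard to distinguish 3DM instances with a perfect matching from those with at most $(1-\epsilon_0)N$ disjoint triples. Let $T=3$ and $\delta=N$. Give each triple a channel that broadcasts its three elements as items of weight 1.

A perfect matching gives weight $3N$. An antenna that takes three items stays on one channel, so in any schedule such antennae correspond to disjoint triples. In the second case the optimum is therefore at most $2N+(1-\epsilon_0)N=(3-\epsilon_0)N$.
\end{IEEEproof}

\section{An Approximation Scheme for $\delta$ALWDR with $B\le2$}

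This section shows that the three slots in Theorem \ref{thm:B}(c) are necessary. We first vacate every $g$th slot, as in \cite{GSZ}. The repeated items are then confined to a bounded number of slots, where local search suffices. The details are in Algorithm \ref{alg:ptas}.

\begin{algorithm}[H]
\textbf{Input:} An instance with $B\le2$ and an integer $g\ge2$.

\textbf{Output:} A schedule.
\begin{enumerate}
\item Put $H=3g(12g^2+1)^{2g}$.
\item \textbf{For} $j=0$ to $g-1$ \textbf{do}
\begin{enumerate}
\item In a copy of the instance, vacate all slots congruent to $j$ modulo $g$. Let $I_1$ consist of the at most two segments containing repeated items, and let $I_0$ consist of the others.
\item Solve $I_0$ exactly by the algorithm of \cite{GSZ} for $B=0$.
\item Set $A:=\emptyset$. Repeat $mg$ times: replace $A$ by a heaviest schedule of $I_1$ that differs from $A$ on at most $H$ channels.
\item Record the union of $A$ and the schedule for $I_0$.
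\end{enumerate}
\item Return the heaviest recorded schedule.
\end{enumerate}
\caption{An approximation scheme for $B\le2$.}\label{alg:ptas}
\end{algorithm}

The analysis uses the Steinitz lemma \cite{GS}: vectors in $\mathbb R^K$ with sum zero and maximum norm at most $D$ can be ordered so that all partial sums have maximum norm at most $KD$. In an inclusion-minimal nonempty zero-sum multiset of integer vectors, the nonempty partial sums are distinct. Such a multiset therefore has at most $(2KD+1)^K$ members.

\begin{lem}\label{lem:local}
Let $A$ be a schedule of $I_1$ and $O$ an optimal one, and suppose that $\sigma=(1-\frac1g)w(O)-w(A)$ is positive. Then some schedule of $I_1$ differs from $A$ on at most $H$ channels and has weight at least $w(A)+\sigma/m$.
\end{lem}

\begin{IEEEproof}
Form a multigraph on the channels. For each item that $A$ and $O$ take from different channels, join those two channels by an edge with the weight of the item. Such an item is repeated, and a channel carries at most two repeated items because $B\le2$. So the components are paths and cycles.

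Along each component, divide the edges into consecutive groups of $g$, leaving fewer than $g$ over. Delete a lightest edge of every full group, and remove its item from $O$. The remaining schedule $O'$ satisfies $w(O')\ge(1-\frac1g)w(O)$, and every component now has at most $3g$ channels. If we replace $A$ by $O'$ on any union of components, the items remain distinct. It remains to group the components so that feasibility is also preserved.

Each segment has at most $g-1$ slots, so at most $K=2g$ of the loads $\ell_t$ can be nonzero on $I_1$. The loads are additive over channels. To each component, assign the change in the load vector caused by replacing $A$ by $O'$ on it. This is an integer vector of maximum norm at most $3g$. These vectors sum to $\Delta=\ell(O')-\ell(A)$.

For each coordinate $t$, add $|\Delta_t|$ copies of the unit vector $-\operatorname{sign}(\Delta_t)\,\mathbf e_t$. The sum is now zero. Partition all the vectors into minimal nonempty zero-sum multisets. By the Steinitz lemma, each part has at most $(12g^2+1)^{2g}$ members, so its components contain at most $H$ channels in total.

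Replace $A$ by $O'$ on the components of one part. The change in $\ell_t$ is the negative of the contribution of the added unit vectors in that part, so it lies between $0$ and $\Delta_t$. The new load thus lies between $\ell_t(A)$ and $\ell_t(O')$. By Proposition \ref{prop:load}, the result is a schedule.

The weight gains of these replacements sum to $w(O')-w(A)\ge\sigma$. At most $m$ parts contain a component, so one of them gains at least $\sigma/m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:B}(b)]
The instances $I_0$ and $I_1$ share no item, and their segments are separated by vacant slots. So every recorded union is a schedule.

For some $j$, vacating the slots removes at most a $1/g$ fraction of the weight of an optimal schedule. By Lemma \ref{lem:local}, each iteration of Step 2(c) reduces a positive $\sigma$ to at most $(1-1/m)\sigma$. Since $(1-1/m)^{mg}\le e^{-g}\le1/g$, the final set $A$ has weight at least $(1-1/g)^2w(O)$. The overall ratio is therefore at least $(1-1/g)^3\ge1-3/g$.

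Each iteration examines at most $(m+1)^H2^{2gH}$ candidates and tests them by Proposition \ref{prop:load}. For fixed $\epsilon\in(0,1)$, taking $g=\lceil3/\epsilon\rceil$ gives ratio $1-\epsilon$ in polynomial time.
\end{IEEEproof}

\section{Conclusion}

Unless $\NP\subseteq\BPP$, the ratio $1-\frac1e-\epsilon$ for $\delta$ALWDR cannot be raised to $\frac{12}{13}$ for one antenna, or to $\frac{19}{20}$ for any fixed number of antennae. This remains true for unit weights and segments of constant length under the occurrence assumption. These bounds do not determine the optimal ratio, and the reduction behind them is randomized. Narrowing the gap and removing the randomness are left open.

When $\delta$ is part of the input, and assuming $\mathcal P\ne\NP$, the dependence on $B$ is settled for exact algorithms and approximation schemes. The largest bound on $B$ that permits an exact polynomial-time algorithm is $0$, and the largest that permits a PTAS is $2$.

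\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:load}}

\begin{IEEEproof}
A conflict-free set uses at most one channel in slots $t$ and $t+1$. So the condition is necessary.

For sufficiency, assign to each run of $Y$, occupying slots $a,\dots,b$, the integer interval $[a-1,b]$. Intervals from the same channel are disjoint, so exactly $\ell_t(Y)\le\delta$ intervals contain $t$. Process the intervals in order of left endpoint, and give each a colour not used by an earlier interval that meets it. This needs at most $\delta$ colours. Two runs of the same colour have at least one slot between them, so each colour class is conflict-free.
\end{IEEEproof}

\end{document}
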